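# Choosing a Nearly Optimal Toolkit at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each period, a Bayesian decision maker rents a set of tools, observes their values, and earns the largest value less the rents. Francetich and Kreps (2019) regard this problem as unsolvable in practice and compare heuristics by simulation. We show that it has a polynomial-time approximation scheme when the tools are independent and each has a bounded number of possible values. For every $\varepsilon>0$, we give a heuristic that comes within $\varepsilon$ of the Bayes-optimal discounted payoff. A single polynomial bounds its running time, whatever the discount factor, the rents, the priors, and the number of tools. Approximating the optimal payoff becomes NP-hard if independence is dropped or if the error must be relative.

Keywords: Toolkits, Bayesian bandits, discounting, approximation schemes

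## 1 Introduction

An editor who needs one good photograph a day can send out several freelancers, pay them all, and print the best picture. She learns how good a freelancer is only by commissioning him. Even if talent is independent across freelancers, her problem does not split into one problem per person. The net cost of a trial depends on who else is working that day, so the index theorem of Gittins and Jones (1974) gives her no guidance.

Francetich and Kreps (2019) call this the problem of choosing a toolkit. They take the optimal strategy to be out of reach beyond a handful of tools and examine six Bayesian heuristics. Their theorems about these heuristics fix the problem and send the discount factor $\delta$ to one. At a given $\delta$ they rely on simulations, in which the optimal strategy cannot be a contestant. This leaves open whether any tractable rule is nearly optimal at the decision maker's actual discount factor.

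We show that there is such a rule in their case of full independence. With values scaled to $[0,1]$, it loses at most $\varepsilon$ against the best adaptive strategy, and it runs in polynomial time uniformly in $\delta$. Toolkits may be of any size, rents arbitrarily small, and good tools arbitrarily rare.

The hard case is a decision maker who is patient but has far more tools than she can afford to try. Her dynamic program is both deep and wide. The law of large numbers does not dispose of it, because one lucky find can change everything she does afterward. We prove that she needs to revise her plan only a bounded number of times, a number that depends on $\varepsilon$ alone. Between revisions, each tool can be explored on the basis of its own history, and the resulting trials can be assembled into good toolkits as they arrive.

The closest earlier work is Guha and Munagala (2013), who give constant-factor approximations for Bayesian bandits that pay the maximum over the arms played. They cap the number of arms instead of charging rents. Like them, we use single-tool policies linked by prices, following Whittle (1988). Brown and Smith (2020) show that such policies are asymptotically optimal when rewards are additive and many items are selected.

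Near-exact results have required settings without repeated learning. Chade and Smith (2006) solve a one-period problem with two-point values, and Chen et al. (2016) give a scheme for the one-period expected maximum. The schemes of Bhalgat, Goel, and Khanna (2011), Fu, Li, and Xu (2018), and Segev and Singla (2021) allow adaptive choice but inspect each item at most once. We borrow from them the ideas of a bounded decision tree and of additive signatures. For search in batches, Dughmi et al. (2026) prove hardness and obtain constant-factor bicriteria guarantees. To our knowledge, no approximation scheme was known for the toolkit problem.

Section 2 sets out the model and the theorem. Section 3 shows two ways in which the theorem cannot be strengthened. Section 4 defines three heuristics, one for each range of $\delta$, and Section 5 states their guarantees. Section 6 concludes, and the appendix contains the proofs.

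## 2 Formulation

There is a set $X$ of $n$ tools. Tool $x$ has rent $c_x>0$, and its values $v_0(x),v_1(x),\ldots\in[0,1]$ are i.i.d. from an unknown distribution. The decision maker has a prior over a finite list of finitely supported hypotheses about this distribution. Under *full independence*, the pairs (true hypothesis, sequence of values) are independent across tools.

At date $t$ she carries a toolkit $K_t\subseteq X$ and observes $v_t(x)$ for $x\in K_t$. She maximizes

$$\mathbf E\sum_{t\ge0}(1-\delta)\delta^t\Big[\max_{x\in K_t}v_t(x)-\sum_{x\in K_t}c_x\Big],$$

where the empty maximum is zero. Write $u^\star$ for the optimal value. All data, including $\delta$, are rational. A heuristic runs in *polynomial time* if it computes each toolkit, possibly at random, in time polynomial in the length of the data.

**Theorem.** *Fix $\varepsilon>0$ and an integer $k$. There is a polynomial-time heuristic that earns at least $u^\star-\varepsilon$, for every $\delta<1$, on every fully independent problem in which each tool has at most $k$ possible values. The polynomial depends only on $\varepsilon$ and $k$.*

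The possible values may differ across tools, and the number of hypotheses is unrestricted. Model 2 of Francetich and Kreps has $k=2$.

### Notation and language

It suffices to achieve error $O(\varepsilon)$ for small $\varepsilon$, where $O(\cdot)$ hides an absolute constant. Put

$$L=\lceil1/\varepsilon\rceil,\qquad T=\lceil L/(1-\delta)\rceil,$$

so that $\delta^T\le\varepsilon$ and $L/T\le1-\delta\le2L/T$. Stopping at date $T$ loses at most $\varepsilon$. So does rounding each day's maximum down to a multiple of $1/L$, which we do from now on. Observations are not rounded. Under full independence we delete tools with $c_x>1$, since simulating such a tool is better than carrying it.

A tool's *state* $s$ counts how often each of its values has been observed, and its *age* is the total count. Its *tail vector* $p(s)\in[0,1]^L$ gives the predictive probabilities $p_\ell(s)$ that the next value is at least $\ell/L$. Define

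$$G(p^1,\ldots,p^r;y)=\frac1L\sum_{\ell=1}^L\Big[1-e^{-y_\ell}\prod_{j=1}^r(1-p^j_\ell)\Big],\qquad y\in\mathbb R_+^L.$$

A toolkit with tail vectors $p^1,\ldots,p^r$ has expected maximum $G(p^1,\ldots,p^r;0)$. The argument $y$ will stand for a crowd of tools that are each rarely useful. The function $G$ is affine in each $p^j$. In each argument it is nondecreasing and 1-Lipschitz for the sup norm.

A few quantities below are irrational. Rational approximations to polynomially many digits serve equally well.

## 3 The optimal solution

Two features of the theorem are forced on us: the independence of the tools and the additive error.

**Proposition 1.** *(a) For each $\varepsilon>0$ there is a fixed $\delta<1$ such that, if the prior is an arbitrary list of hypotheses about the whole vector $v_t$, it is NP-hard to distinguish $u^\star\ge\frac12-\varepsilon$ from $u^\star\le\varepsilon$. This holds even if every hypothesis is a point mass and the myopically optimal toolkit is easy to compute at every posterior. (b) There is an $\varepsilon_0>0$ such that approximating $u^\star$ within a factor $1-\varepsilon_0$ is NP-hard, even under full independence with $k=4$.*

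Part (a) uses tools that are worthless except for what they reveal about others, like the fifth tool in the concluding discussion of Francetich and Kreps. Deciding which of many such tools to rent is a covering problem. In part (b), rents absorb almost all of the revenue, and the small remainder encodes a hard graph problem.

## 4 Three heuristics

The familiar heuristics do not have the guarantee we want. Suppose that $\delta=1/2$, that all rents are $1/2$, and that each tool is always worth one with probability $n^{-1/2}$ and is otherwise always worthless. As $n$ grows, the payoff of Thompson Sampling tends to $-1/2$, while doing nothing earns zero. In the other direction, Francetich and Kreps show that myopia and fixed-depth lookahead may never experiment, however close $\delta$ is to one.

### Short and very long horizons

A *score* assigns to each tool a vector in $\mathbb R^d_+$ that depends only on that tool and its state. An *action score* may also depend on whether the tool is carried. The *total* is the sum over all tools. Two vectors are *$\theta$-close* if they differ by at most $\theta$ in each coordinate after all coordinates are capped at $1/\theta$.

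For bounded $T$, the appendix constructs an action score for each date such that toolkits with $\theta$-close totals are almost equally good. Neither $d$ nor $\theta$ depends on $n$. A *shortlist* contains one toolkit for each cell of side $\theta$ that the capped totals can occupy.

**Shortlist Lookahead (SL).** *At each date $t<T$, choose from the shortlist by simulated lookahead, with later choices also confined to shortlists. From date $T$ on, carry nothing.*

**Sample Then Settle (STS).** *Carry $X$ for $n^2L^2$ periods. Thereafter, carry the best toolkit on the one-period shortlist for the empirical distributions.*

The rest of this section builds the heuristic for the range in between.

### Constants

We choose constants in the order

$$\alpha,\quad\eta,\quad\zeta,\quad1/J,\quad\sigma,\quad1/M,\quad\beta,\quad1/\tau,\quad1/T_0. \tag{1}$$

Each after the first is a sufficiently small computable function of $\varepsilon$ and its predecessors, and $1/\eta,J,M,\tau$ are integers. Put

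$$m=\lceil L(L+1)/\alpha\rceil,\quad Q=m(1+1/\eta)^{L+1},\quad N=\lceil Q/\zeta^2\rceil,\quad\xi=\sqrt\beta.$$

The first constant is random. Let $\alpha_1=\varepsilon$, and let $\alpha_{j+1}$ be the $\beta$ that goes with $\alpha=\alpha_j$. We draw $\alpha$ uniformly from $\alpha_1,\ldots,\alpha_{L^2}$ and take $T_0$ large enough for every draw. For $T\ge T_0$, let $B$ be a multiple of $M$ in $[T/J,2T/J]$.

A use of a tool is *young* if the tool's age is below $\beta T$, *old* if it is at least $\alpha T$, and *middle-aged* otherwise.

### Tests and the stock

To *test* a tool is to carry it for $\tau$ periods. These observations are kept out of its state. Its *grade* consists of their empirical tail vector, rounded down to multiples of $\eta$, and its rent, rounded up to a multiple of $\eta$.

The decision maker keeps a *stock* of tested tools, with at most $m$ of each grade and hence at most $Q$ in all. A grade is *open* if the stock has fewer than $m$ tools of that grade. A test that returns an open grade is a *discovery*. The *promise* $\rho(s)$ of an untested tool is the probability, given its state, that a test would be a discovery.

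A test is *triggered* when a tool's promise is at least $\xi$, or when $c_x>\eta$ and its age reaches $\alpha T$. Until then the tool is *live*; afterward it is *retired*. Promise can only fall when the stock grows.

For a live tool in state $s$, let $d_g(s)$ be the probability that one more use triggers a test that discovers grade $g$. We call this the *hazard* of the use. Note that $d=\sum_gd_g\le\rho(s)<\xi$. The *quiet law* is the law of the outcome of the use, conditional on no discovery.

### Plans and programs

A *recipe* $i$ describes a toolkit by three ingredients:

- a list of *slots* for young tools, each labelled by a tail vector on the $\eta$-grid;
- a list of grades to be taken from the stock;
- a *filler* vector $y_i\in[0,L+1]^L$ on the $\eta$-grid.

The two lists have at most $m$ entries together. The payoff $w_i\in[-m,1]$ is $G$, evaluated at the listed tail vectors and $y_i$, less the rents of the listed grades. The recipe is *available* if the stock contains its grades, with multiplicity. Let $I$ be the number of recipes, and let $m_{iq}$ be the number of slots of recipe $i$ with label $q$.

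A *plan* $P$ is a rooted tree whose nodes are called *rounds*. A round is a leaf, or has one child, or ends in a *lottery* for an open grade $g$. A lottery has two children: success, which has probability $1-e^{-\zeta}$ and adds one tool of grade $g$ to the stock, and failure. Each path has at most $N$ lotteries and $J+N+1$ rounds. Each round $z$ specifies integers $f_{zi}\ge0$, positive only for available recipes, with $\sum_if_{zi}\le M$.

A round lasts $B$ periods, of which a fraction $f_{zi}/M$ use recipe $i$. A lottery adds a pause of $2B$ periods. Let $t_z$ be the starting date of $z$, let $\nu_z$ be the probability of reaching it, and put

$$\omega_z=\nu_z(1-\delta)\delta^{t_z},\qquad \mathrm{Rev}(P)=\sum_z\omega_z\frac BM\sum_if_{zi}w_i\le2.$$

A *program* for a live tool requests at most $B$ successive uses in each round, and none after retirement. It may randomize, but it sees only the round and the tool's own history. It declares each request, before seeing the outcome, to be one of three kinds:

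- A *slot request* must be young. Its label is $p(s)$ rounded down to the grid.
- A *filler request* for recipe $i$ must be young or old. It supplies the vector $(\min\{p_\ell(s),\beta\})_\ell$. At most $(f_{zi}+1)B/M$ such requests are allowed in round $z$.
- A *plain request* supplies nothing.

Given one program per tool, follow the path to $z$ with all outcomes drawn from the quiet law. Summing over tools, let $S_{zq}$, $Y_{zi}$, $D_{zg}$, and $R_z$ be the expected slot requests, filler supply, hazard, and rent in round $z$. The plan's *requirements* are

$$\frac{S_{zq}}B\ge\sum_i\frac{f_{zi}m_{iq}}M,\qquad \frac{Y_{zi}}B\ge\frac{f_{zi}y_i}M,\qquad D_{zg}\le3\zeta,\qquad \Lambda_z\ge\zeta-\sigma. \tag{2}$$

The last applies when $z$ ends in a lottery, say for $g$. There $\Lambda_z$ is the sum of $D_{z'g}$ over the rounds since the preceding $g$-lottery (or the start), including $z$. Define

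$$\mathrm{Cost}(P)=\min_{\text{programs}}\Big[\sum_z\omega_zR_z+\frac2\sigma\,\big(\text{total violation of (2)}\big)\Big].$$

This is a linear program in the occupation measures of the individual tools. A tool's position is its round, its state, and $I+1$ request counters, so the linear program has size polynomial in the data and $T$. The number of plans is bounded in terms of $\varepsilon$.

### Executing a plan

Each tool has a *record* of observed values, which its program consumes in order, one per request. The record may run ahead of the program or behind it. Observations made in tests, or while the tool serves from the stock, are not recorded. A tool is a *veteran* in a round if its record has length at least $\alpha T/2$ when the round starts.

Round $z$ is divided into *windows* of $M$ periods. In each window, $f_{zi}$ periods are assigned recipe $i$ and receive its stock tools. Other tools are added as follows.

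1. Each tool picks a starting window uniformly among the first $W=B/M-\lceil\beta T\rceil$. From there it serves its young requests, one per window. A slot request takes a vacant slot with its label. A filler request takes a uniformly random period with its recipe. A request that finds no such place goes anywhere in the window.
2. A non-veteran is carried from the start of the round until its record covers the requests of the preceding round.
3. A veteran whose record does not suffice to run its program through round $z$ is carried in all $B$ periods. Otherwise, its number $n_i$ of filler requests for each recipe $i$ is already known. It draws $n_i$ tickets without replacement from $(f_{zi}+1)B/M$. The tickets name the recipe-$i$ periods, with $B/M$ blanks, and the tool is carried in the periods drawn.

In the first half of a pause, each tool is carried until its record covers all its requests so far. In the second half, all triggered tests are performed. Suppose the lottery is for $g$. If some request since the preceding $g$-lottery has led to a discovery of $g$, the lottery succeeds with probability $\min\{1,(1-e^{-\zeta})/(1-e^{-\Lambda_z})\}$, and one such tool joins the stock. In all other cases it fails. After a leaf, nothing is carried.

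**Contingent Planning (CP).** *Draw $\alpha$. While some untested tool has promise at least $\xi$, test it and stock it if it is a discovery. Then restart the calendar, find the plan that maximizes $\mathrm{Rev}(P)-\mathrm{Cost}(P)$, and execute it with the minimizing programs.*

## 5 Performance of the heuristics

All problems in this section are fully independent. The two extreme ranges need no bound on the number of values.

**Proposition 2.** *(a) For fixed $\varepsilon$ and $\delta_0<1$, SL runs in polynomial time and earns at least $u^\star-O(\varepsilon)$ whenever $\delta\le\delta_0$. (b) The same is true of STS whenever $T\ge n^3L^4$.*

The central step is that no strategy does much better than a plan.

**Proposition 3.** *If $T\ge T_0$, then $\mathbf E\max_P[\mathrm{Rev}(P)-\mathrm{Cost}(P)]\ge u^\star-O(\varepsilon)$, where the expectation is over $\alpha$ and the opening tests.*

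An optimal strategy may react to every observation, and its discoveries arrive at times that depend on its own choices. The proof first rewrites those discoveries as independent coin tosses, each bought with about $\zeta$ units of hazard. Apart from these tosses, no single tool has much influence. The strategy therefore gains little by letting its treatment of one tool depend on the history of another.

**Proposition 4.** *Let $T\ge T_0$. Suppose that programs violate the requirements of $P$ by at most $\sigma$ in total and have $\sum_z\omega_zR_z\le2$. Then executing them earns at least $\mathrm{Rev}(P)-\sum_z\omega_zR_z-O(\varepsilon)$.*

The requirements match supply and demand only on average over a round, whereas a toolkit needs its members on the same day. Random starting windows turn the young requests into a steady flow. Old tools cannot be slowed down in this way, but they can afford to be observed one round ahead, after which their uses can be rearranged freely.

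The theorem follows by using SL if $T\le T_0$, STS if $T\ge n^3L^4$, and CP otherwise.

## 6 Concluding remarks

For independent tools, neither their number nor the decision maker's patience makes near-optimal choice intractable in the sense of complexity theory. Dependence does, already at a fixed discount factor.

CP also shows what can replace an index. By linear-programming duality, each program is optimal for its own tool at common prices for slots, filler, and hazard. The prices change only a bounded number of times. The editor could thus delegate each freelancer to a separate manager and confine herself to announcing prices and drawing up the daily roster.

Our constants are enormous, so the theorem settles a question of principle and does not supply a practical rule. We have not removed the bound on the number of values per tool, which serves only to keep the single-tool problems small. Nor do we treat a hard limit on toolkit size, since execution relies on being able to add a tool at the price of its rent.

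## References

Alimonti, P., and V. Kann (2000), "Some APX-Completeness Results for Cubic Graphs," *Theoretical Computer Science*, Vol. 237.

Bhalgat, A., A. Goel, and S. Khanna (2011), "Improved Approximation Results for Stochastic Knapsack Problems," *Proceedings of SODA*.

Brown, D., and J. Smith (2020), "Index Policies and Performance Bounds for Dynamic Selection Problems," *Management Science*, Vol. 66.

Chade, H., and L. Smith (2006), "Simultaneous Search," *Econometrica*, Vol. 74.

Chen, W., W. Hu, F. Li, J. Li, Y. Liu, and P. Lu (2016), "Combinatorial Multi-Armed Bandit with General Reward Functions," arXiv:1610.06603.

Dughmi, S., Y. H. Kalayci, V. Livanos, and A. Prasad (2026), "Batched Pandora's Box," arXiv:2609.04059.

Feige, U. (1998), "A Threshold of ln n for Approximating Set Cover," *Journal of the ACM*, Vol. 45.

Feige, U., L. Lovász, and P. Tetali (2004), "Approximating Min Sum Set Cover," *Algorithmica*, Vol. 40.

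Francetich, A., and D. Kreps (2019), "Choosing a Good Toolkit, II: Bayes-rule Based Heuristics," working paper, September 3.

Fu, H., J. Li, and P. Xu (2018), "A PTAS for a Class of Stochastic Dynamic Programs," arXiv:1805.07742.

Gittins, J., and D. Jones (1974), "A Dynamic Allocation Index for the Sequential Design of Experiments," *Progress in Statistics*, North-Holland.

Guha, S., and K. Munagala (2013), "Approximation Algorithms for Bayesian Multi-Armed Bandit Problems," arXiv:1306.3525.

Hochbaum, D., and W. Maass (1985), "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI," *Journal of the ACM*, Vol. 32.

Kearns, M., Y. Mansour, and A. Ng (2002), "A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes," *Machine Learning*, Vol. 49.

Le Cam, L. (1960), "An Approximation Theorem for the Poisson Binomial Distribution," *Pacific Journal of Mathematics*, Vol. 10.

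Leighton, T., B. Maggs, and S. Rao (1994), "Packet Routing and Job-Shop Scheduling in O(Congestion + Dilation) Steps," *Combinatorica*, Vol. 14.

Li, J., and A. Deshpande (2011), "Maximizing Expected Utility for Stochastic Combinatorial Optimization Problems," *Proceedings of FOCS*.

Segev, D., and S. Singla (2021), "Efficient Approximation Schemes for Stochastic Probing and Prophet Problems," arXiv:2007.13121.

Starr, R. (1969), "Quasi-Equilibria in Markets with Non-Convex Preferences," *Econometrica*, Vol. 37.

Whittle, P. (1988), "Restless Bandits: Activity Allocation in a Changing World," *Journal of Applied Probability*, Vol. 25A.

## A Appendix: Proofs

A quantity is *negligible* if the order of choices in (1) makes it at most $\varepsilon$. We write $C$ for constants that depend only on $\varepsilon$. We write $C_1$ for constants that may also depend on $\alpha,\ldots,M$, but not on $\beta$, $\tau$, $T$, or the problem. In particular, there are at most $C_1$ plans.

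Three devices are adapted from elsewhere. The random choice of scale is a shifting argument (Hochbaum and Maass, 1985). Random starting times come from scheduling (Leighton, Maggs, and Rao, 1994). Factoring expectations through exponentials appears in Li and Deshpande (2011).

We rely on four published results.

- *Shapley–Folkman* (Starr, 1969). A point in the convex hull of a sum of finite subsets of $\mathbb R^d$ is a sum of points of their hulls, all but $d$ of which lie in the sets themselves.
- *Poisson approximation* (Le Cam, 1960). Suppose independent random vectors are each zero or a coordinate unit vector, and are nonzero with probabilities $p_x$. Their sum is within $\sum p_x^2$, in total variation, of a vector of independent Poisson variables with the same means.
- *Sparse sampling* (Kearns, Mansour, and Ng, 2002). In a discounted decision process with a simulator, an $\varepsilon$-optimal policy can be implemented with a number of simulations per decision that depends only on $\varepsilon$ and on bounds for the rewards, the number of actions, and $1/(1-\delta)$.
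- *Hardness of covering* (Feige, Lovász, and Tetali, 2004, building on Feige, 1998). Fix an integer $a\ge1$ and a small $\varepsilon'>0$. Given an integer $h$ and a family of sets covering a universe, it is NP-hard to distinguish the case where $h$ sets cover the universe from the case where any $j\le ah$ sets cover at most a fraction $1-(1-1/h)^j+\varepsilon'$.

We also need four lemmas.

**Lemma 1.** *Given $d,\theta,\gamma$, there are $h$ and $\theta'>0$ with the following property. If random vectors $Y,Y'\in\mathbb R^d_+$ satisfy $|\mathbf Ee^{-j\cdot Y}-\mathbf Ee^{-j\cdot Y'}|\le\theta'$ for all $j\in\{0,\ldots,h\}^d$, they can be coupled to be $\theta$-close with probability at least $1-\gamma$.*

*Proof.* Bernstein polynomials of one sufficiently high degree approximate all 1-Lipschitz functions on $[0,1]^d$ that vanish at the origin, uniformly and with bounded coefficients. By Kantorovich duality, the laws of $(e^{-Y_i})_i$ and $(e^{-Y'_i})_i$ are therefore as close as we wish in Wasserstein distance. The map $u\mapsto\min\{-\ln u,1/\theta\}$ is Lipschitz on $[0,1]$, so Markov's inequality finishes the proof. ■

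**Lemma 2.** *Given $d,\theta$, there are $d'$, $\theta'>0$, and a polynomial-time map $\psi$ from pairs of vectors in $\mathbb R^d_+$ to $\mathbb R^{d'}_+$ with the following property. Suppose two finite families of pairs have $\theta'$-close sums of $\psi$. Then for each selection of one vector per pair from the first family, some selection from the second has a $\theta$-close sum.*

*Proof.* Cap all coordinates at $1/\theta$. Fix a selection from the first family, and let $D$ be the set of coordinates in which its sum is below $1/\theta$. An *option* of a pair is either of its vectors, with any set of coordinates outside $D$ replaced by zero.

In each coordinate outside $D$, keep only a minimal set of contributions reaching $1/\theta$. This gives options $o_x$ whose sum $b$ has $\|b\|_1\le H:=2d/\theta$. It suffices to find options in the second family whose sum is within $\theta$ of $b$ in each coordinate.

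Call an option *small* if its $\ell_1$ norm is at most $\kappa=\theta/4d$, and *large* otherwise. At most $N_0=H/\kappa$ of the $o_x$ are large. Partition $[0,1/\theta]^d$ into cells of $\ell_1$ diameter at most $\theta/8N_0$. The *type* of a pair lists, for each option, its cell and whether it is small.

Let $h_x(\lambda)$ be the maximum of $\lambda\cdot o$ over the small options of pair $x$, or zero if there are none. For every possible $D$, let $\psi$ list the type indicators and the positive and negative parts $h_x^\pm(\lambda)$, for $\lambda$ in a grid of mesh at most $\theta/4H$ on $[-1,1]^d$. Take $\theta'\le\theta/16$ with $1/\theta'\ge2H+N_0+2$.

For each type, the counts in the two families are equal or both exceed $N_0$. We can therefore match the pairs with large $o_x$ to distinct pairs of the same types in the second family. Choosing the corresponding options there causes error at most $\theta/8$. A type with no small option is matched completely, so every unmatched pair has a small option.

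Let $b_0$ be the sum of the small $o_x$, and fix $\lambda$ in the grid. In the first family, $\sum h_x^-\le\sum\|o_x\|_1\le H$, and

$$\sum_xh_x(\lambda)\ge\lambda\cdot b_0+\sum_{x\text{ matched}}h_x(\lambda),$$

where the right side is at most $H$. By closeness, the second family's sum of $h_x(\lambda)$ is at least this right side less $2\theta'$. Its sum over unmatched pairs is thus at least $\lambda\cdot b_0-\theta/4$.

Options are nonnegative, so $h_x$ is nondecreasing. Rounding $\lambda$ down extends the bound to all of $[-1,1]^d$, with $\theta/2$ in place of $\theta/4$. By separation, $b_0$ is within $\theta/2$ of the convex hull of the sums of small options of the unmatched pairs. Shapley–Folkman gives an actual sum within a further $d\kappa=\theta/4$ in each coordinate. The three errors add to less than $\theta$. ■

**Lemma 3.** *From any live state, along any path of a plan, a program accumulates expected total hazard at most $2\xi$ under the quiet law.*

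*Proof.* Give retired tools promise zero. By iterated expectations, $\rho=d+(1-d)\mathbf E\rho'$, where $\rho'$ is the promise after a quiet use. Hence $\rho-\mathbf E\rho'=d(1-\rho)/(1-d)\ge d/2$. Growth of the stock only lowers promise. Now sum over uses. ■

**Lemma 4.** *Let $\phi_0,\ldots,\phi_e\in[0,\kappa]$ and $\gamma_0,\ldots,\gamma_{e-1}$ be adapted, with $\phi_0$ constant and $\gamma_j+\mathbf E_j\phi_{j+1}\le\phi_j$. Then $Z=\sum_j(\phi_{j+1}-\mathbf E_j\phi_{j+1})$ satisfies*

$$\sum_j\gamma_j\le\phi_0+Z,\qquad \mathbf EZ^2\le2\kappa\Big(\phi_0+\mathbf E\sum_j\gamma_j^-\Big).$$

*Proof.* Put $\Delta_j=\phi_j-\mathbf E_j\phi_{j+1}\ge\gamma_j$. Then $\sum\Delta_j=\phi_0-\phi_e+Z$, which gives the first claim. Next,

$$\mathrm{Var}_j(\phi_{j+1})\le\mathbf E_j\phi_{j+1}^2-\phi_j^2+2\kappa\Delta_j^+.$$

Sum this, using $\phi_e^2\le\kappa\phi_e$ and $\mathbf E\sum\Delta_j^+\le\phi_0-\mathbf E\phi_e+\mathbf E\sum\gamma_j^-$. ■

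### Proof of Proposition 1

*Part (a).* Take a covering instance. Let $\gamma\le\varepsilon/5$ be the reciprocal of an integer, and put $\delta=1-\gamma^2$ and $c=1/((1-\delta)h)$. Instances with bounded $h$ can be solved by enumeration, so assume $c\le\gamma$.

The hypotheses are the elements $e$ of the universe, all equally likely. For each $e$ there is a *worker* with rent $\gamma$, worth one under $e$ and zero otherwise. For each set $S$ there is a *scout* with rent $c$. It is worth zero if $e\notin S$, and otherwise takes a value in $(0,c)$ that identifies $e$. A myopically optimal toolkit consists of the workers whose posterior probability exceeds $\gamma$.

If $h$ sets cover the universe, rent their scouts in random order, $\lceil\gamma h\rceil$ per period, until $e$ is found. Then employ worker $e$. On average at most $h/2+\gamma h+2$ scouts are rented, so

$$u^\star\ge(1-\gamma)^2-\tfrac12-\gamma-2/h\ge\tfrac12-\varepsilon.$$

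In the other case, fix a pure strategy. List in order the tools it rents while all observations are zero, the $j$th at date $t_j$. Let $F_j$ be the probability that one of the first $j$ has a nonzero value. A worker detects no more than some scout does, so $F_j\le1-(1-1/h)^j+\varepsilon'$ for $j\le ah$. The $j$th rent is at least $c$ and is paid with probability at least $1-F_{j-1}$. By summation by parts, the payoff is at most

$$\sum_j\delta^{t_j}\Big[F_j-F_{j-1}-\frac{1-F_{j-1}}h\Big]\le\sup_{j\ge0}\Big[F_j-\sum_{i\le j}\frac{1-F_{i-1}}h\Big]\le e^{-a}+(1+a)\varepsilon'.$$

Choose $a$ large and then $\varepsilon'$ small.

*Part (b).* Take a cubic graph whose vertices are the tools and whose edges are numbered $1,\ldots,E$. Put $\gamma=1/(4En^3)$ and $s_j=b\sum_{i\le j}\gamma^{-2i}$, with $b$ chosen so that $s_E=1$. Tool $x$ has a known distribution on $0$ and the three $s_j$ of its edges, with $\mathbf P(v(x)\ge s_j)=\gamma^j$ for those edges. For any other edge this probability is at most $\gamma^{j+1}$. Set $c_x=\mathbf Ev(x)-b>0$.

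Apply the Bonferroni inequalities at each level $s_j$. The unrounded payoff of $K$ is then within $b/4$ of $b(|K|-e(K))$, where $e(K)$ counts the edges inside $K$. The maximum of $|K|-e(K)$ is the independence number. This is at least $n/4$ and is NP-hard to approximate within some constant factor (Alimonti and Kann, 2000). ■

### Proof of Proposition 2

*Part (a).* Here $T$ is bounded. Let $V_t(\mathbf s)\in[0,1]$ be the optimal normalized value from date $t$ to date $T$ at the profile of states $\mathbf s$. Let $U_t(\mathbf s,K)$ be the larger of $-1$ and the value of choosing $K$ and then continuing optimally. Thus $V_t=\max_KU_t$.

We claim that, for each $t$ and $\gamma>0$, there are a score and a $\theta>0$ such that profiles with $\theta$-close totals have values $V_t$ within $\gamma$. The same holds for $U_t$ with an action score. The dimensions and $\theta$ depend only on $T$, $L$, and $\gamma$.

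The claim is trivial for $V_T=0$. Suppose that $\psi$ is such a score for $V_{t+1}$, and take $h$ from Lemma 1. For a tool in state $s$, let $a\in\{0,1\}$ indicate whether it is carried, and let $s'$ be its next state. Its action score lists

$$-\ln\mathbf Ee^{-j\cdot\psi(s')}\quad(j\in\{0,\ldots,h\}^d),\qquad-\ln(1-ap_\ell(s))\quad(\ell\le L),\qquad a(1-\delta)c_x.$$

By independence, the total determines the exponential moments of tomorrow's total of $\psi$. It also determines today's expected maximum and rent. If two totals are close enough, Lemma 1 puts the expected continuation values within $2\gamma$, and so the values of $U_t$ within $3\gamma$. At the price of halving the required closeness $\theta$, we may cap each coordinate at $1/\theta$ and round it to a multiple of $\theta/4n$. The action score is then rational and computable in polynomial time.

Applied to each tool's pair of action scores, Lemma 2 gives a score for $V_t$ with error $3\gamma$. Since $\gamma$ was arbitrary, the claim follows by induction.

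Use the action scores with error $\varepsilon/T$. Their capped totals take polynomially many values. Adding one tool at a time finds all these values, with a toolkit attaining each, and so yields the shortlist. Delete toolkits with $(1-\delta)\sum c_x>2$, for which $U_t=-1$. Each shortlist still contains an action within $\varepsilon/T$ of optimal, so confining choices to shortlists loses at most $\varepsilon$. The confined problem has bounded rewards and boundedly many actions, and sparse sampling supplies the lookahead.

*Part (b).* Sampling loses at most $(2L/T)(n+1)n^2L^2\le4\varepsilon$ against a decision maker who knows the true hypotheses. Each empirical tail probability has expected error at most $1/(2nL)$. By the Lipschitz property of $G$, the largest error in any toolkit's payoff has expectation at most $\varepsilon/2$. The one-period case of the argument for (a), with $\delta=0$, finds a toolkit within $\varepsilon$ of the empirical optimum. ■

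### Proof of Proposition 3

An optimal strategy for the first $T$ periods has nonnegative value, so its expected undiscounted rents are at most $CT$. Stop it before they would exceed $CT/\varepsilon$, which happens with probability at most $\varepsilon$. After renaming $C$, we have a *reference strategy* that earns $u^\star-O(\varepsilon)$ and never pays more than $CT$. It does not depend on $\alpha$.

Alongside it, perform the opening tests and all later triggered tests, at no cost in time or money, and stock every discovery. The strategy ignores the results and may keep using retired tools. Process the uses within a period one at a time.

A test triggered by promise is a discovery with probability at least $\xi$, and at most $C/(\alpha\eta)$ tests are triggered by age. The expected number of tests is therefore at most $Q/\xi+C/(\alpha\eta)\le2Q/\xi$.

**Step 1: Describe each period by a recipe.** For each level $\ell$, go through $K_t$ in a fixed order and retain pairs $(x,\ell)$ until their probabilities $p_\ell(s_x)$ sum to at least $L$ or the tools run out. The retained mass is at most $L+1$ per level. Ignoring the other pairs lowers the expected maximum by at most $e^{-L}$.

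Next, discard a pair if its probability lies in $(\beta,\alpha]$ or its use is middle-aged. Each pair is discarded for at most two of the $L^2$ draws of $\alpha$. The expected loss is thus at most $2(L+1)/L^2\le4\varepsilon$.

Call a tool a *lead* if it has a remaining pair with probability above $\alpha$. There are at most $m$ leads, each young or old. Let $y_\ell$ be the remaining mass of the other tools at level $\ell$. Its terms are at most $\beta$, so the expected maximum from the remaining pairs is at most

$$G(\text{tail vectors of the leads};y)+\beta(L+1).$$

Replace each old lead's tail vector by that of its grade, imagining all test observations drawn in advance. Given the strategy's own history, the grades are independent, and their tail vectors have means at least $p(s_x)-\eta$. Since $G$ is affine in each of them, the expected loss is at most $m\eta$.

For an untested lead, use instead a simulated grade with the same conditional law. This changes no expectation and reveals nothing about the tool. Except with probability $m\xi$, none of the simulated grades is open. In that case all the old leads' grades are available: the stock has $m$ tools of every closed grade and contains every tested tool whose grade is still open. Otherwise, drop the old leads.

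Now remove retired tools from the young leads and from $y$. A tool has at most $2\beta T$ young uses and adds at most $\beta$ to each $y_\ell$. The discounted loss is at most $5L\beta$ per tested tool, hence at most $10LQ\xi$ in expectation. Finally, round $y$ and the young leads' tail vectors down to the grid, losing at most $(m+1)\eta$.

The result is an available recipe $i_t$. Declare the uses of live tools as follows. Young leads make slot requests, young and old non-leads make filler requests for $i_t$, and the rest make plain requests. These requests cover the recipe's slots and filler.

An old lead either has $c_x\le\eta$ or is retired. So the recipe's rents, together with those of the live tools, exceed the true rents by at most $m\eta$. Altogether,

$$\mathbf E\sum_{t<T}(1-\delta)\delta^t\Big[w_{i_t}-\sum_{x\in K_t\text{ live}}c_x\Big]\ge u^\star-O(\varepsilon). \tag{A.1}$$

On every path, the discounted recipe payoffs and rents in (A.1) have absolute values summing to at most $m+2LC$.

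**Step 2: Turn discoveries into lotteries.** Give each grade a clock and $m$ independent standard exponential thresholds. At each live use, draw the outcome from the quiet law and advance each clock $g$ by $d_g$. If exactly one clock $g$ reaches its current threshold, redraw the outcome conditional on a discovery of $g$, and restart that clock with its next threshold. If several do, abort the run.

By memorylessness, no clock rings with probability $e^{-d}\ge1-d$, and only $g$ rings with probability at least $d_g(1-d)$. Each use can thus be coupled to the original with error at most $d^2\le\xi d$. In the original run $\mathbf E\sum d\le Q$, so the runs differ in total variation by at most $Q\xi$.

Next add $\zeta$ to every threshold, which changes the law by at most $Q\zeta$. A shifted threshold equals $\zeta(u+H)$, where $u\in[0,1)$ is independent of $H$, and $H\in\{1,2,\ldots\}$ is geometric with parameter $1-e^{-\zeta}$. We may therefore draw $u$ in advance and hold a lottery whenever the clock passes one of the marks

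$$\zeta(u+1),\ \zeta(u+2),\ \ldots$$

The lotteries are independent coin tosses with success probability $1-e^{-\zeta}$, and a success rings the clock. If one use passes marks of several grades, hold their lotteries consecutively.

The hazard accumulated for each lottery since the preceding one for the same grade (or the start) lies in $[\zeta-\xi,2\zeta+\xi]$. The expected number of lotteries is at most $2Q/\zeta$. Abort if more than $N$ are needed, which has probability at most $2\zeta$. In all, this step changes (A.1) by $O((m+LC)Q\zeta)$, which is negligible.

**Step 3: Read off a random plan.** End a round at each lottery, and otherwise once $B$ periods have ended within it. A lottery may split a period; if so, redeclare the remaining requests of that period as plain. At each lottery, continue down both branches with fresh randomness.

Let $n_{zi}$ count the periods lying wholly in round $z$ that have recipe $i$, and put $f_{zi}=\lfloor Mn_{zi}/B\rfloor$. This defines a random plan $\mathcal P$. Each tool makes at most $B$ requests per round, including at most $n_{zi}+1\le(f_{zi}+1)B/M$ filler requests for $i$. The *realized* totals satisfy all the requirements (2).

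On each path, splitting and rounding discard the recipe payoffs of at most $N+(J+N+1)IB/M$ periods. Their effect is $O(Lm(N/T+I/M))$. A period $t$ of round $z$ satisfies $t_z-3NB\le t\le t_z+B$, so $\delta^{t_z}/\delta^t=1\pm O(LN/J)$. Both effects are negligible. Writing $b$ for the realized rents of live tools, weighted by $\omega_z$ and summed over the tree, we obtain

$$\mathbf E[\mathrm{Rev}(\mathcal P)-b]\ge u^\star-O(\varepsilon). \tag{A.2}$$

**Step 4: Decouple the tools.** The requests above still depend on the histories of other tools. Condition on $\alpha$ and the opening tests, and fix a plan $P$. Write its requirements as $\mathbf E\sum_xA^x\ge r$, where $A^x$ is the vector of tool $x$'s contributions, negated for the upper bounds on hazard. Let $b^x$ be its weighted rent. By linear-programming duality, there is a price vector $\lambda$ with entries in $[0,2/\sigma]$ such that

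$$\mathrm{Cost}(P)=\lambda\cdot r-\sum_x\phi_0^x,\qquad\phi_0^x=\max_{\text{programs for }x}\mathbf E[\lambda\cdot A^x-b^x].$$

Since $\mathrm{Cost}(P)\ge0$, we have $\sum_x\phi_0^x\le\lambda\cdot r\le C_1$, however many tools there are.

Follow the construction of Step 3 through its tree in depth-first order. Stop if it is about to make a request that $P$ forbids, or if it finishes a round whose labels differ from those of $P$. At each step, let $\phi^x$ be the largest expected gain, in terms of $\lambda\cdot A^x-b^x$, that a program could still obtain from $x$ in all the unfinished parts of $P$.

Making no requests yields zero. On any path, a tool makes at most $2\beta T\le2\beta JB$ slot requests and supplies at most $\beta B$ of filler per round and level. By Lemma 3, its expected future hazard is at most $2\xi$. Hence

$$0\le\phi^x\le C_1\xi.$$

The gain from a request is known when the request is made, and its outcome follows the quiet law. A tool whose outcome is redrawn as a discovery simply makes no further requests in that branch. Bellman's inequality therefore gives the hypothesis of Lemma 4 for each tool, with gain zero at steps that are not its own requests.

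Negative gains come only from rents and from the upper bounds on hazard. Summed over all tools, they are at most $C_1$ in absolute value. The martingales of different tools move at different steps and so are orthogonal. By Lemma 4, their sum $Z_P$ has $\mathbf EZ_P^2\le C_1\xi$.

On the event $\mathcal P=P$, the construction is never stopped and meets the requirements. Hence $\lambda\cdot r-b\le\sum_x\phi_0^x+Z_P$, that is, $\mathrm{Cost}(P)\le b+Z_P$. It follows that

$$\mathbf E\,\mathrm{Cost}(\mathcal P)\le\mathbf Eb+\sum_P\mathbf E|Z_P|\le\mathbf Eb+C_1\sqrt\xi.$$

The last term is negligible, and (A.2) completes the proof. ■

### Proof of Proposition 4

Give each tool three sequences of values, for its record, its test, and its service from the stock. All entries are i.i.d. given its true hypothesis. Also draw its private randomization in advance. Call all this the tool's *data*.

**Step 1: Records stay near programs.** Fix a tool. Let $a(z)$ be the number of requests its program makes through round $z$, whether or not they have been served. Let $r(z)$ be the length of its record after $z$, including any pause, and let $z^-$ be the preceding round. We claim that

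$$a(z^-)\le r(z)\le a(z)+B,$$

and that $r(z)\le a(z)$ unless the tool is a veteran in $z$.

For non-veterans this follows from rules 1 and 2. A veteran with an insufficient record starts below $a(z)$ and gains $B$ entries, which clears any backlog from $z^-$. A veteran with a sufficient record gains at most $a(z)-a(z^-)$ entries. A pause only raises a short record to $a(z)$. The claim follows by induction.

It has two consequences. First, a veteran in $z$ has $a(z^-)\ge\alpha T/2$, so it makes no young requests, and for every tool

$$r(z)\le\big(1+4/(\alpha J)\big)\,a(z). \tag{A.3}$$

Second, a tool with an old request in $z$ has $r(z^-)\ge\alpha T-2B\ge\alpha T/2$, so it is a veteran.

**Step 2: Lotteries have nearly their planned law.** Fix $z$, and consider the *forced run*, which follows the path to $z$ whatever the tests show. In this run, each tool's requests, record lengths at the ends of rounds, and test result depend only on its own data. Let $\mathcal E_z$ be the event that the lottery rule would have chosen this path. On $\mathcal E_z$ the forced and actual runs agree.

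A tool's requests in the forced run can be coupled with its requests under the quiet law so that the former are cut off at a discovery and otherwise agree. Expected rents in $z$ are thus at most $R_z$. By the upper bounds on hazard in (2), the expected number of discoveries is at most $C_1$.

Each discovery forfeits at most $2\beta T$ slot requests, $\beta B$ of filler per round and level, and $2\xi$ of expected hazard. Therefore the forced run meets each slot and filler requirement within $2\sigma$. For each lottery $z'$ on the path, the expected number of discoveries that count toward it is within $\sigma$ of $\Lambda_{z'}$.

Each tool makes at most one discovery, with probability below $\xi$. By Poisson approximation, the counts for the different lotteries are within $C_1\xi$ of independent Poisson variables. Since $\Lambda_{z'}\ge\zeta-2\sigma$, the lottery rule gives $\mathbf P(\mathcal E_z)=\nu_z\pm O(N\sigma)$. As $\nu_z\ge(\zeta/2)^N$,

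$$\mathbf P(\mathcal E_z)=(1\pm\sqrt\sigma)\,\nu_z. \tag{A.4}$$

**Step 3: Rents.** If $x$ makes a request in $z$, it has made no earlier discovery. In that case $\mathcal E_z$ agrees with the corresponding event computed without $x$. That event is independent of $x$'s data and has probability at most $\mathbf P(\mathcal E_z)+\xi$. Summing over tools, the expected rent of the requests in $z$, on $\mathcal E_z$, is at most $(1+2\sqrt\sigma)\nu_zR_z$.

By (A.3) and summation by parts along each path, the expected discounted rent of all recorded uses is at most

$$\big(1+4/(\alpha J)\big)(1+2\sqrt\sigma)\sum_z\omega_zR_z\le\sum_z\omega_zR_z+\varepsilon.$$

In a forced run, promise triggers at most $C_1/\xi$ tests in expectation. Since $R_z\le2/\omega_z\le C_1T$, age triggers at most $C_1$. Tests therefore cost at most $C_1\tau/(\xi T)$ in all, which is negligible. Stock tools cost no more than the rents of their grades.

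**Step 4: Revenue.** In the forced run to $z$, fix a window whose number lies between $\lceil\beta T\rceil$ and $W$. The other windows form a fraction $O(\beta JM)$ of the round and have negligible effect. Each young request of the round is served in our window with probability $1/W\ge M/B$.

Let $\mathcal G_x$ consist of:

- the history of $x$'s program through the last lottery before $z$, with any test performed by then;
- its starting window in $z$, and its young requests and their outcomes before our window;
- its young request in our window, if any, with its random placement if it is filler, but without its outcome.

Let $\mathcal G$ be generated by all the $\mathcal G_x$ and the coins used in the lottery rule. It determines $\mathcal E_z$, the stock, and the assignment of slots. Given $\mathcal G$, the tools' data remain independent.

*Slots.* The window has at most $mM$ slots with label $q$. The number of requests for them is a sum of independent indicators, whose mean falls short of the number of slots by at most $2\sigma M$. The expected number left vacant is thus at most $2\sigma M+\sqrt{mM}$.

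*Filler.* Fix a period $t$ of the window with recipe $i$, and put $h=(f_{zi}+1)B/M$. If $x$ has a young filler request placed at $t$, let $F_{x\ell}$ be that request's supply at level $\ell$. Otherwise put

$$F_{x\ell}=h^{-1}\,\mathbf E[\text{level-}\ell\text{ supply of }x\text{'s old filler requests for }i\text{ in }z\mid\mathcal G_x].$$

These variables lie in $[0,\beta]$ and are independent across tools. They vanish for stock tools and for tools in slots. We claim that

$$\mathbf P\big(x\in K_t,\ v_t(x)\ge\ell/L\mid\mathcal G\big)\ge F_{x\ell}. \tag{A.5}$$

This is immediate for a young request. For old requests, let $\bar p_\ell$ be the true tail probability of $x$. Only veterans make old requests. For a veteran, $\mathcal G_x$ and the choice between the two cases of rule 3 are determined by its private randomization and its record at the start of the round. Its value at $t$ is a later entry of the record.

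The veteran is carried at $t$ with probability $n_i/h$ in one case and with certainty in the other. Since $n_i\le h$ always, the left side of (A.5) is at least $\mathbf E[n_i\bar p_\ell\mid\mathcal G_x]/h$, where $n_i$ counts its old filler requests for $i$. Each such request comes later in the program than everything in $\mathcal G_x$. Conditioning on the program's history at that request replaces $\bar p_\ell$ by $p_\ell(s)$, which is at least the request's supply. This proves (A.5).

By Step 2,

$$\mathbf E\sum_xF_{x\ell}\ge\frac{f_{zi}y_{i\ell}-2\sigma M}{f_{zi}+1}.$$

Scale the summands down, if necessary, so that their total has mean at most $y_{i\ell}$. Its variance is then at most $\beta(L+1)$, and so

$$\mathbf E\Big(y_{i\ell}-\sum_xF_{x\ell}\Big)^+\le\frac{L+1+2\sigma M}{f_{zi}+1}+\sqrt{\beta(L+1)}.$$

*Stock.* By Hoeffding's inequality, a test overstates some true tail probability by more than $\eta$ with probability at most $Le^{-2\eta^2\tau}$. The expected number of such errors is at most $C_1\xi^{-1}e^{-2\eta^2\tau}$.

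We now combine these bounds. By conditional independence, (A.5), and $1-a\le e^{-a}$, the expected maximum at $t$, given $\mathcal G$, is at least $G$ evaluated at the filled slots, the stock tools' conditional tail vectors, and $\sum_xF_x$. Other tools in the toolkit can only raise it.

Average over the window, in which recipe $i$ has weight $f_{zi}/M$. The expected maximum less stock rents, counted only on $\mathcal E_z$, is at least

$$\mathbf P(\mathcal E_z)\Big(\sum_i\frac{f_{zi}}Mw_i-m\eta\Big)-O\Big(I\Big(\sigma+\frac LM+\sqrt{\frac mM}\Big)+\sqrt{\beta L}\Big)-C_1\xi^{-1}e^{-2\eta^2\tau}.$$

The tree has at most $2^{J+N+1}$ rounds, a bound fixed before $\sigma$, $M$, $\beta$, and $\tau$. The last two terms thus remain negligible when summed over all rounds. Within round $z$, $\delta^t/\delta^{t_z}=1-O(L/J)$. With (A.4), the discounted total is at least $\mathrm{Rev}(P)-O(\varepsilon)$. Subtracting the rents of Step 3 completes the proof. ■

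### Proof of the Theorem

Proposition 2 covers $T\le T_0$ and $T\ge n^3L^4$. In the remaining range $T$ is polynomial in $n$. CP then solves a bounded number of linear programs of polynomial size, so it runs in polynomial time.

The opening tests take at most $\tau Q/\xi$ periods in expectation. Their rents and the delay they cause cost at most $4L\tau Q/(\xi T)$, which is negligible.

The plan with one empty round has $\mathrm{Rev}-\mathrm{Cost}=0$. The chosen plan therefore has $\mathrm{Cost}(P)\le\mathrm{Rev}(P)\le2$, and its programs satisfy the hypotheses of Proposition 4. By Propositions 3 and 4, CP earns at least $u^\star-O(\varepsilon)$. Rescaling $\varepsilon$ gives the theorem. ■
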